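# Programming by Jitter: Untrained Hybrid Recurrent Neural Networks Are Universal through Their Jump Times

Claude

*Autonomous unpublished manuscript*

## Abstract

A hybrid dynamic recurrent neural network (HyRNN) has no rule of its own for when to jump, so its jump times are an input. We ask what can be approximated by choosing this input while the weights stay frozen. Under explicit algebraic conditions, we show that one weakly coupled HyRNN with $N\ge2$ units approximates every orientation-preserving diffeomorphism of $\mathbb R^N$ on compact sets, together with its derivatives. The times between jumps can be confined to an arbitrarily short interval around one critical period, and no other period has this property. For logistic units with random symmetrically distributed weights, the conditions hold with probability at least $1-(7/8)^{\lfloor N/2\rfloor}$, although universality fails on an open set of weights. One sequence of jumps can also make several disconnected networks compute independently prescribed maps. As a consequence, an untrained HyRNN with $2n$ units emulates hybrid systems of dimension $n$ over bounded hybrid time horizons with arbitrary precision.

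## 1 Introduction

Approximation theorems for recurrent networks usually store the target in the weights. This is how (Funahashi and Nakamura 1993) approximates differential equations, and how (Sanfelice 2026) approximates hybrid systems by a HyRNN. With scalar time constants, and with a coupling gain $\mu>0$ factored out of the weights, a HyRNN with state $\eta\in\mathbb R^N$ is

$$\mathcal H_a:\ \begin{cases}\dot\eta=F_\mu(\eta):=-\tau_f\eta+\mu W_f\sigma_f(\eta)&\text{between jumps}\\ \eta^+=G_\mu(\eta):=-\tau_g\eta+\mu W_g\sigma_g(\eta)&\text{at jumps.}\end{cases}\tag{1}$$

This model has neither a flow set nor a jump set. In (Sanfelice 2026) it jumps whenever the system being approximated does. Apart from the initial state, the jump times are all that it receives from outside. It is natural to ask whether they can replace the training of the weights.

The closest results concern controlled flows with frozen vector fields. In (Cuchiero, Larsson, and Teichmann 2020), five random vector fields with five controls interpolate generic finite data sets. Uniform approximation of diffeomorphisms is obtained in (Agrachev and Sarychev 2022) from $2N$ designed vector fields, in (Duan and Cai 2023) from the affine fields and one nonlinear field, and in (Cai 2024) from $O(N^2)$ designed flow maps. Recent results allowing a drift are in (Agrachev and Kazandjian 2026; Beauchard and Pozzoli 2026). In all of these works, some of the fields can be run both forward and backward. Universality through timing alone is known for two generic quantum Hamiltonians (Lloyd 1995), where the target group is compact and finite dimensional. In contrast, (1) offers one dissipative flow and one jump map, both applied only forward, and our target group is infinite dimensional.

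We show that timing nevertheless suffices. For $\tau_g>1$, the contraction of the uncoupled flow balances the expansion of the uncoupled jump at the period

$$s^*:=\frac{\ln\tau_g}{\tau_f}.$$

Fix any open interval around $s^*$. Our main result, Theorem 3.7, gives conditions on the weights under which, for each small enough $\mu$, dwell times in this interval produce approximations of every orientation-preserving diffeomorphism. The same network serves all targets and all precisions. For almost all weights, the conditions hold as soon as a single pair of units satisfies the sign condition (3) below. When the jumps are linear, the conditions are also necessary for almost all weights.

The proof uses the Lie saturation technique of (Jurdjevic and Kupka 1981) and a perturbation argument in the spirit of (Sussmann 1976). It also rescales near a contracting fixed point, an idea used for holomorphic pseudogroups in (Belliart 2001; Loray and Rebelo 2003). Section 2 collects the tools. Section 3 shows how jitter generates the required directions of motion and proves the results.

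**Notation:** Smooth means $C^\infty$. Unless stated otherwise, convergence of smooth maps, and $O(\cdot)$ terms for them, are understood uniformly on compact sets for each derivative. Juxtaposition of maps denotes composition, and a scalar $c$ also denotes the map $\eta\mapsto c\eta$. The time-$t$ flow of a vector field $X$, on its open domain, is $e^{tX}$. We write $[X,Y]:=DY\,X-DX\,Y$ and $\psi^*X:=(D\psi)^{-1}(X\circ\psi)$. The standard basis vectors are $e_i$.

## 2 Preliminaries

### Schedules and Modules

Let $\mathcal I\subset(0,\infty)$ be an open interval of admissible dwell times. Flowing for time $s$ and then jumping gives the map $L^\mu_s:=G_\mu e^{sF_\mu}$.

**Definition 2.1** *(schedule) A schedule is a finite sequence $w=(s_1,\dots,s_J)\in\mathcal I^J$ with $J\ge1$. Its transition map is*
$$\Phi^\mu_w:=L^\mu_{s_J}\cdots L^\mu_{s_1}.$$
*The semigroup of all transition maps is denoted by $S_\mu$.*

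Thus a schedule specifies a compact hybrid time domain, and $\Phi_w^\mu$ sends $\eta(0,0)$ to $\eta(s_1+\dots+s_J,J)$.

To treat several networks that receive the same jumps, we divide the units into $\nu\ge1$ *modules* of sizes $N_1,\dots,N_\nu\ge2$ and take $W_f$ and $W_g$ block diagonal. A map or vector field is *modular* if its component in each module depends only on the state of that module. Let $\mathcal D$ be the group of modular maps that are orientation-preserving smooth diffeomorphisms in each module. In the main case $\nu=1$, modularity is no restriction and $\mathcal D$ consists of all orientation-preserving diffeomorphisms of $\mathbb R^N$.

### Two Classical Theorems

We apply the following results module by module.

**Theorem 2.2** *(disc theorem; Palais 1960) If $u$ and $v$ are orientation-preserving smooth embeddings of a closed ball of $\mathbb R^n$ into $\mathbb R^n$, then $\psi u=v$ for some orientation-preserving diffeomorphism $\psi$ of $\mathbb R^n$.*

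**Theorem 2.3** *(linearization; Sternberg 1957) Let $P$ be smooth near $0\in\mathbb R^n$, with $P(0)=0$ and $DP(0)=\rho I$, where $0<\rho<1$. Then there is a smooth diffeomorphism $H$ from a neighborhood of $0$ onto an open ball centered at $0$ such that $H(0)=0$, $DH(0)=I$, and $P=H^{-1}\rho H$ on that neighborhood.*

### Limits of Semigroups

The next two lemmas are standard in substance. We include proofs in the form needed.

**Lemma 2.4** *(Euler approximation) Let $X$ be a smooth vector field and let $\delta_k\to0^+$. Let $\Psi_k$ be smooth maps whose domains eventually contain each compact set, with $(\Psi_k-\mathrm{id})/\delta_k\to X$. Then, for each $t>0$, $\Psi_k^{\lfloor t/\delta_k\rfloor}\to e^{tX}$ on the domain of $e^{tX}$.*

*Proof:* Fix a compact set in that domain, and a ball whose interior contains its trajectories up to time $t$. On this ball, $|\Psi_k-e^{\delta_kX}|=o(\delta_k)$ and $e^{\delta_kX}$ has Lipschitz constant $1+O(\delta_k)$. The errors therefore obey $\epsilon_{i+1}\le(1+O(\delta_k))\epsilon_i+o(\delta_k)$, which gives uniform convergence.

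For derivatives, write $\Psi_k=\mathrm{id}+\delta_kX_k$. Composition with $\Psi_k$ acts on $z=(u(\eta),Du(\eta),\dots,D^ru(\eta))$ by $z\mapsto z+\delta_kX_k^{(r)}(z)$, where $X_k^{(r)}$ is given by the chain rule and converges to $X^{(r)}$. The same estimate applies to this system. ■

**Definition 2.5** *(attainability) Let $(\mathcal S_k)$ be a sequence of semigroups of smooth self-maps of $\mathbb R^N$. A smooth map $\psi$, defined on an open set, is attainable if*
$$\inf_{\Phi\in\mathcal S_k}\|\Phi-\psi\|_{C^r(K)}\to0$$
*for each $r$ and each compact $K\subset\operatorname{dom}\psi$. The set of smooth vector fields $X$ such that $e^{tX}$ is attainable for all $t>0$ is denoted by $\mathfrak k$.*

By a diagonal argument, $\psi$ is attainable exactly when it is the limit of some sequence $\Phi_k\in\mathcal S_k$. Compositions and limits of attainable maps are attainable.

**Lemma 2.6** *(saturation)*

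1. *$\mathfrak k$ is closed under positive multiples, sums, and limits.*
2. *If $\pm X,\pm Y\in\mathfrak k$, then $\pm[X,Y]\in\mathfrak k$.*
3. *If a diffeomorphism $\psi$ and its inverse are attainable, then $\psi^*\mathfrak k\subset\mathfrak k$.*
4. *If $\mathfrak k$ contains all modular polynomial fields of degree at most two, then every element of $\mathcal D$ is attainable.*

*Proof:* For sums and brackets, apply Lemma 2.4 to $e^{\delta X}e^{\delta Y}$ and to the commutator of $e^{\sqrt\delta X}$ and $e^{\sqrt\delta Y}$. The other claims in items 1–3 follow from rescaling time, continuous dependence of flows, and conjugation.

For item 4, take arbitrary linear coordinates $x_1,x_2,\dots$ in one module. We have
$$[x_1^2\partial_1,x_1^r\partial_2]=rx_1^{r+1}\partial_2,\qquad [x_1^{r-1}\partial_2,x_2^2\partial_2]=2x_1^{r-1}x_2\partial_2,$$
$$[x_1^r\partial_2,x_2\partial_1]=x_1^r\partial_1-rx_1^{r-1}x_2\partial_2.$$
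Hence $\pm\ell(x)^ru\in\mathfrak k$ for each $r$, each linear form $\ell$, and each vector $u$ of that module. These fields span its polynomial fields, which are dense in its smooth fields. So $\mathfrak k$ contains all smooth modular fields.

Each $\phi\in\mathcal D$ is joined to its affine part by the isotopy $\phi(0)+(\phi(t\eta)-\phi(0))/t$, and its affine part is joined to the identity within $\mathcal D$. Thus $\phi$ is the time-one map of a time-dependent modular field. Freezing this field on short time intervals and using the estimate in Lemma 2.4 proves that $\phi$ is attainable. ■

## 3 Programming a HyRNN by Its Jump Times

The maps $\sigma_f$ and $\sigma_g$ apply scalar functions $\bar\sigma_f$ and $\bar\sigma_g$ to each coordinate. The following assumption is in force from now on.

**Assumption 3.1** *The constants satisfy $\tau_f>0$ and $\tau_g>1$. The functions $\bar\sigma_f$ and $\bar\sigma_g$ are smooth, and their first derivatives tend to zero at $\pm\infty$.*

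The logistic function, tanh, and arctan all qualify.

**Definition 3.2** *(programmability) The network $\mathcal H_a$ is programmable if, for each $\phi\in\mathcal D$, compact $K\subset\mathbb R^N$, $r\in\mathbb N$, and $\varepsilon>0$, some schedule $w$ satisfies $\|\Phi_w^\mu-\phi\|_{C^r(K)}\le\varepsilon$.*

Our conditions involve the weights only through

$$M:=s^*\bar\sigma_f'(0)W_f-\frac{\bar\sigma_g'(0)}{\tau_g}W_g,\qquad b:=W_g\sigma_g(0)-\frac{1+\tau_g}{\tau_f}W_f\sigma_f(0).\tag{2}$$

The matrix $M$ is the linearized coupling accumulated over one period. To first order in $\mu$, the vector $\mu b/(1+\tau_g)$ is the offset between the fixed point of the jump and the equilibrium of the flow. We call two units $i\ne j$ an *oscillating pair* if

$$M_{ij}M_{ji}<M_{ii}M_{jj}<0.\tag{3}$$

Put $E_i:=Me_ie_i^\top$. Let $\Gamma$ be the closed matrix semigroup generated by the positive scalars and the matrices $e^{tE_i}$, $t\ge0$. We consider three conditions.

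- **(C1)** The vectors $b,Mb,\dots,M^{N-1}b$ span $\mathbb R^N$.
- **(C2)** Each diagonal block of $M$ has a nonzero diagonal entry, and $e^A\in\Gamma$ for every block diagonal matrix $A$.
- **(C3)** Each diagonal block of $M$ is invertible, is irreducible (its directed graph is strongly connected), and contains an oscillating pair.

### Basic Properties

Let $\lambda$ be a common Lipschitz constant of $W_f\sigma_f$ and $W_g\sigma_g$. The flow is complete for every $\mu$. If $\mu\lambda<\tau_g$, the contraction principle shows that $G_\mu$, and hence $L^\mu_s$, is a diffeomorphism. Gronwall's inequality then gives

$$(\tau_g-\mu\lambda)e^{-(\tau_f+\mu\lambda)s}\le\frac{|L^\mu_s(\eta)-L^\mu_s(\eta')|}{|\eta-\eta'|}\le(\tau_g+\mu\lambda)e^{-(\tau_f-\mu\lambda)s}.\tag{4}$$

We first record what can prevent programmability.

**Proposition 3.3** *(obstructions) The network is not programmable in any of the following cases.*

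1. *$s^*\notin\overline{\mathcal I}$ and $\mu$ is small enough.*
2. *$\bar\sigma_f(0)=\bar\sigma_g(0)=0$.*
3. *Both activations are nondecreasing, and $W_f\ge0$ and $W_g\le0$ entrywise.*
4. *$W_g=0$, $\bar\sigma_f$ is nondecreasing with $\bar\sigma_f'(0)>0$, and (C2) fails.*

*Proof:* In case 1, by (4), either all transition maps contract distances or all expand them. In case 2, they all fix the origin.

In case 3, $DF_\mu$ has nonnegative off-diagonal entries, so $De^{sF_\mu}\ge0$ entrywise. Also $DG_\mu\le0$. Hence $D\Phi_w^\mu$ never has entries of both signs and cannot approximate a quarter turn.

In case 4, $DF_\mu=-\tau_fI+\sum_id_i(\eta)E_i$ with $d_i\ge0$, and $DG_\mu=-\tau_gI$. The product formula for the variational equation gives $D\Phi_w^\mu\in\Gamma\cup(-\Gamma)$. Programmability would imply $e^{A/2}\in\Gamma\cup(-\Gamma)$, and so $e^A\in\Gamma$, for all block diagonal $A$. Since (C2) fails, some block of $M$ would then have zero diagonal. The flow of that module has constant divergence, so its transition maps have constant Jacobian determinant. This contradicts programmability. ■

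The next result shows that one oscillating pair makes all the linear directions of a module reversible, however large the module is.

**Proposition 3.4** *(one oscillating pair suffices) Condition (C3) implies (C2).*

*Proof:* The diagonal entries of an oscillating pair are nonzero. Each $E_i$ acts within one module and we will not use the scalars in $\Gamma$, so we may assume $\nu=1$.

Let $\Gamma_0$ be the closed semigroup generated by the $e^{tE_i}$, $t\ge0$, and put
$$\mathfrak c:=\{A: e^{tA}\in\Gamma_0\ \text{for all }t\ge0\},\qquad \mathfrak g:=\mathfrak c\cap(-\mathfrak c).$$
By Lemma 2.6 with $\mathcal S_k=\Gamma_0$, the set $\mathfrak c$ is a closed convex cone and $\mathfrak g$ is a Lie algebra. Moreover, $\mathfrak c$ is invariant under conjugation by $e^B$ for $B\in\mathfrak g$. We show that $\mathfrak g$ contains every matrix.

*Step 1: the pair.* Number the units so that the pair is $\{1,2\}$. By (3), the leading $2\times2$ block $\widehat M$ of $M$ has positive determinant. Hence $\mathbb R^N=U\oplus U'$, where
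$$U:=\operatorname{span}\{Me_1,Me_2\},\qquad U':=\{\eta:\eta_1=\eta_2=0\}.$$
Both $E_1$ and $E_2$ vanish on $U'$ and map into $U$. Let $R:=|M_{22}|E_1+|M_{11}|E_2$. In the basis $(Me_1,Me_2)$, its restriction to $U$ is $\operatorname{diag}(|M_{22}|,|M_{11}|)\widehat M$, which has trace zero and positive determinant. So $e^{tR}$ is periodic and $-R\in\mathfrak c$. Adding $|M_{11}|E_2$ to $-R$ shows that $E_1\in\mathfrak g$.

On $U$, the map $R$ is a multiple of a complex structure. The map $E_1$ has rank one, so it is not complex linear. Therefore $[R,E_1]$ and $[R,[R,E_1]]$ span the antilinear maps, and with $R$ they span the traceless maps. Since $\operatorname{tr}E_1=M_{11}\ne0$, we obtain $\operatorname{End}(U)\oplus0\subset\mathfrak g$.

*Step 2: invariant subspaces.* Let $Y_0\neq\{0\}$ be invariant under all the $E_i$, and let $\Sigma$ be the set of coordinates that do not vanish identically on $Y_0$. For $i\in\Sigma$, we have $Me_i\in Y_0\subset\operatorname{span}\{e_j:j\in\Sigma\}$. Irreducibility forces $\Sigma=\{1,\dots,N\}$, and invertibility then gives $Y_0=\mathbb R^N$.

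*Step 3: propagation.* Write $A\in\mathfrak c$ in blocks $A_{11},A_{12},A_{21},A_{22}$ relative to $U\oplus U'$. Since $\dim U=2$, the matrix $cI_U\oplus I_{U'}$ is the exponential of an element of $\mathfrak g$ for every $c\ne0$, including negative $c$. Conjugation by it multiplies $A_{12}$ by $c$ and $A_{21}$ by $c^{-1}$. Normalizing and letting $c\to\pm\infty$ or $c\to0^\pm$ shows that each off-diagonal block of $A$, taken alone, belongs to $\mathfrak g$.

Bracketing with $\operatorname{End}(U)$ shows that $\mathfrak g\cap\operatorname{Hom}(U,U')$ is closed under right multiplication by $\operatorname{End}(U)$. It therefore equals $\operatorname{Hom}(U,Y)$ for a subspace $Y\subset U'$. In particular, $A_{21}U\subset Y$ for every $A\in\mathfrak c$. For $Z\in\operatorname{Hom}(U,Y)$, the matrix $e^ZAe^{-Z}\in\mathfrak c$ has lower left block
$$A_{21}+Z(A_{11}-A_{12}Z)-A_{22}Z.$$
This block also has range in $Y$, so $A_{22}Y\subset Y$. Thus $U\oplus Y$ is invariant under $\mathfrak c$, and Step 2 gives $Y=U'$.

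The transposed argument gives $\operatorname{Hom}(U',U)\subset\mathfrak g$. Brackets of the two kinds of off-diagonal blocks supply $\operatorname{End}(U')$. ■

### Approximation Properties

We first let the gain tend to zero as the precision increases. We then remove this dependence.

**Proposition 3.5** *(approximation with vanishing gain) Suppose that $s^*\in\mathcal I$ and that (C1) and (C2) hold. If $\mu_k\to0^+$, then every nonzero scalar and every element of $\mathcal D$ is attainable for $\mathcal S_k=S_{\mu_k}$.*

*Proof:* As $\mu\to0$, the map $L_s^\mu$ converges to the scalar $L^0_s=-e^{-\tau_f(s-s^*)}$. Products of these scalars with $s\in\mathcal I$ give every nonzero real number.

*Step 1: the field generated by jitter.* Fix $h>0$ with $s_\pm:=s^*\pm h\in\mathcal I$, and put $\kappa:=e^{\tau_fh}$. Variation of constants gives $L_s^\mu=L^0_s(\mathrm{id}+\mu V_s)+O(\mu^2)$, where
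$$V_s(\eta):=W_f\int_0^se^{\tau_ft}\sigma_f(e^{-\tau_ft}\eta)\,dt-\frac{e^{\tau_fs}}{\tau_g}W_g\sigma_g(e^{-\tau_fs}\eta).$$
Since $L^0_{s_-}=-\kappa$ and $L^0_{s_+}=-\kappa^{-1}$, an early jump followed by a late jump gives
$$L^\mu_{s_+}L^\mu_{s_-}=\mathrm{id}+\mu V+O(\mu^2),\qquad V(\eta):=V_{s_-}(\eta)-\kappa^{-1}V_{s_+}(-\kappa\eta).$$
By Lemma 2.4, $V\in\mathfrak k$. Using $e^{\tau_fs_\pm}=\tau_g\kappa^{\pm1}$ and (2), we find
$$V(0)=(1-\kappa^{-1})b,\qquad DV(0)=2M.\tag{5}$$
Moreover, $V(\eta)=\sum_iv_i(\eta_i)$, where the smooth curve $v_i$ takes values in the module of unit $i$. It satisfies $v_i'(0)=2Me_i$ and, by Assumption 3.1, $v_i'(r)\to0$ as $|r|\to\infty$.

*Step 2: constant fields.* Let $Z$ be the subspace of vectors $z$ for which both constant fields $\pm z$ belong to $\mathfrak k$. For $z\in Z$ and $c\ne0$, the map $\eta\mapsto z+c\eta$ and its inverse are attainable. Hence
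$$\eta\mapsto c^{-1}V(z+c\eta)\quad\text{belongs to }\mathfrak k.\tag{6}$$
Multiplying by $|c|$ and letting $c\to0^\pm$ gives $V(z)\in Z$. Thus $V(Z)\subset Z$, and (5) implies $b\in Z$ and $MZ\subset Z$. By (C1), $Z=\mathbb R^N$.

*Step 3: linear fields.* Subtracting the constant term from (6) and letting $c\to0$ shows that $\eta\mapsto DV(z)\eta$ belongs to $\mathfrak k$ for every $z$. Keep $z_i=0$ and send the other coordinates to infinity. Then $DV(z)\to2E_i$. Consequently, all elements of $\Gamma$ are attainable, and by (C2) all modular linear fields belong to $\mathfrak k$.

*Step 4: quadratic fields.* Subtract the affine part from (6), divide by $|c|$, and let $c\to0^\pm$. This gives $\pm\sum_iv_i''(z_i)\eta_i^2\in\mathfrak k$ for every $z$. Taking differences, we obtain
$$\pm\eta_i^2u\in\mathfrak k,\qquad u:=v_i''(r)-v_i''(r'),$$
for all $i$, $r$, and $r'$.

In a given module, choose $i$ with $M_{ii}\ne0$. The $i$-th component of $v_i'$ is nonzero at $0$ and vanishes at infinity, so it is not affine. We can therefore choose $r$ and $r'$ with $u_i\ne0$. Conjugation by the orientation-preserving linear maps of this module, together with scaling, now gives $\pm\ell(\eta)^2u'\in\mathfrak k$ for each linear form $\ell$ and vector $u'$ of the module with $\ell(u')\ne0$. Limits and sums give all its quadratic fields. Item 4 of Lemma 2.6 completes the proof. ■

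By (4), for small $\mu$ the maps $L^\mu_{s_+}$ and $(L^\mu_{s_-})^{-1}$ are contractions, uniformly in $\mu$. Denote their fixed points by $p_\mu$ and $q_\mu$. Both tend to zero with $\mu$.

Let $\mathcal P$ be the vector space of modular polynomial maps of degree at most two. For a smooth modular map $\Phi$, let $j_p\Phi\in\mathcal P$ be the Taylor polynomial of degree two of $\xi\mapsto\Phi(p+\xi)$.

**Proposition 3.6** *(exact control of Taylor polynomials) Under the hypotheses of Proposition 3.5, the following holds for each small enough $\mu>0$. There exist an open set $\mathcal O\subset\mathcal P$ containing $p_\mu+\mathrm{id}$ and $q_\mu+\mathrm{id}$, an integer $J$, and a smooth map $w:\mathcal O\to\mathcal I^J$ such that*
$$j_{p_\mu}\Phi^\mu_{w(z)}=z\qquad\forall z\in\mathcal O.$$

*Proof:* It suffices to prove the claim for all large $k$ along an arbitrary sequence $\mu_k\to0^+$.

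Choose a basis $X_1,\dots,X_d$ of $\mathcal P$ such that each $X_i(0)$ is nonzero in every module. In each module, the flow-box theorem conjugates $X_i$ near $0$ to $F_0(\eta)=-\tau_f\eta$ near a nonzero point. The conjugacy can be taken to preserve orientation, since the dimension is at least two. By Theorem 2.2, there is $\psi_i\in\mathcal D$ with $\psi_i^*F_0=X_i$ near $0$. For small $\theta\in\mathbb R^d$, define the composition
$$\Psi_\theta:=\prod_{i=1}^d\psi_i^{-1}e^{\theta_iF_0}\psi_i=\prod_{i=1}^d\big(\psi_i^{-1}\circ(-1)\big)L^0_{s^*+\theta_i}\psi_i.$$
At $\theta=0$, the map $\theta\mapsto j_0\Psi_\theta$ has value $\mathrm{id}$ and partial derivatives $X_1,\dots,X_d$. Its derivative there is therefore invertible.

Using Proposition 3.5, replace $\psi_i$ and $\psi_i^{-1}\circ(-1)$ by elements of $S_{\mu_k}$ that converge to them, and replace $L^0$ by $L^{\mu_k}$. We obtain transition maps $\Psi^k_\theta$ in which $\theta$ shifts $d$ of the dwell times. The maps $\theta\mapsto j_{p_{\mu_k}}\Psi_\theta^k$ converge in $C^1$ near $0$ to $\theta\mapsto j_0\Psi_\theta$. By the inverse function theorem, for large $k$ they have smooth right inverses on a neighborhood $\mathcal O$ of $\mathrm{id}$ that does not depend on $k$. This neighborhood eventually contains $p_{\mu_k}+\mathrm{id}$ and $q_{\mu_k}+\mathrm{id}$. ■

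We can now fix the gain. The finite-dimensional family in Proposition 3.6 turns out to generate all diffeomorphisms at small spatial scales, and the network can move its state to those scales and back.

**Theorem 3.7** *(programming by jitter) Suppose that Assumption 3.1 holds, that $s^*\in\mathcal I$, and that (C1) holds.*

1. *If (C2) holds, in particular if (C3) holds, then there exists $\mu^*>0$ such that $\mathcal H_a$ is programmable for every $\mu\in(0,\mu^*)$.*
2. *If $W_g=0$ and $\bar\sigma_f$ is nondecreasing with $\bar\sigma_f'(0)>0$, then programmability for some $\mu>0$, programmability for all small $\mu>0$, and (C2) are equivalent.*

*Proof:* Item 2 follows from item 1 and Proposition 3.3. For item 1, fix $\mu$ small enough for Proposition 3.6 and the preceding discussion to apply. Write $L_\pm:=L^\mu_{s_\pm}$, and translate coordinates so that $p_\mu=0$.

Proposition 3.6 provides maps $\Psi_z\in S_\mu$, jointly smooth in $z$ and the state, with $j_0\Psi_z=z$ for all $z\in\mathcal P$ near $\mathrm{id}$. It also provides $\Lambda\in S_\mu\cap\mathcal D$ that sends $0$ to the fixed point $q$ of $L_-$. Choose $\rho<1$ close enough to one that
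$$P:=\Psi_{\rho\,\mathrm{id}},\qquad Q:=\Psi_{\rho^{-1}\mathrm{id}}$$
are defined.

*Step 1: approximation at small scales.* Apply Definition 2.5 to the rescaled semigroups
$$\mathcal S_k:=\{\rho^{-k}\Phi\rho^k:\Phi\in S_\mu\}.$$
Let $X=X^0+X^1+X^2\in\mathcal P$ be small, with $X^i$ homogeneous of degree $i$. Put $z_\delta:=\mathrm{id}+\delta^2X^0+\delta X^1+X^2$. For $\delta\in[0,1]$, these polynomials stay in a compact set on which $\Psi_z$ is defined. Taylor's formula gives
$$\delta^{-1}\Psi_{z_\delta}(\delta\xi)=\xi+\delta X(\xi)+O(\delta^2).$$
Lemma 2.4 with $\delta_k=\rho^k$ shows that $X\in\mathfrak k$. Taking positive multiples gives $\mathcal P\subset\mathfrak k$. By Lemma 2.6, for each $\psi\in\mathcal D$ there exist $\Phi_k\in S_\mu$ with
$$\rho^{-k}\Phi_k\rho^k\to\psi.\tag{7}$$

*Step 2: changing scale.* Theorem 2.3 gives modular local diffeomorphisms $H$ and $\widetilde H$, fixing $0$ and with derivative $I$ there, such that $P=H^{-1}\rho H$ and $Q^{-1}=\widetilde H^{-1}\rho\widetilde H$. On fixed neighborhoods of $0$,
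$$\rho^{-k}P^k=(\rho^{-k}H^{-1}\rho^k)H\to H,\qquad Q^k\rho^k=\widetilde H^{-1}(\rho^{-k}\widetilde H\rho^k)\to\widetilde H^{-1}.\tag{8}$$

*Step 3: the schedule.* Let $\phi\in\mathcal D$. It suffices to consider sets $K$ that are products of closed balls, one in each module. As $n\to\infty$, both $L_+^{2n}(K)$ and $\Lambda^{-1}L_-^{-2n}\phi(K)$ shrink to $0$. Fix $n$ so large that
$$u:=HL_+^{2n},\qquad v:=\widetilde H\Lambda^{-1}L_-^{-2n}\phi$$
are defined near $K$, and that the two limits in (8) hold near $L_+^{2n}(K)$ and $v(K)$, respectively.

In each module, $u$ and $v$ are orientation-preserving embeddings. By Theorem 2.2, $\psi u=v$ on $K$ for some $\psi\in\mathcal D$. Take $\Phi_k$ as in (7). The transition maps
$$L_-^{2n}\Lambda Q^k\Phi_kP^kL_+^{2n}=L_-^{2n}\Lambda\,(Q^k\rho^k)(\rho^{-k}\Phi_k\rho^k)(\rho^{-k}P^k)\,L_+^{2n}$$
converge on $K$, with all derivatives, to $L_-^{2n}\Lambda\widetilde H^{-1}\psi u=\phi$. ■

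The hypotheses are typical for large untrained networks.

**Corollary 3.8** *(random weights) Suppose that $s^*\in\mathcal I$ and that both $(\bar\sigma_f(0),\bar\sigma_g(0))$ and $(\bar\sigma_f'(0),\bar\sigma_g'(0))$ are nonzero vectors. Draw the entries of the diagonal blocks of $W_f$ and $W_g$ independently from one even probability density. With probability at least*
$$1-\sum_{a=1}^{\nu}(7/8)^{\lfloor N_a/2\rfloor},$$
*the network is programmable for all small enough $\mu>0$.*

*Proof:* The determinant of $[b,Mb,\dots,M^{N-1}b]$ is a polynomial in the weights. Take $W_f=c_fD_0$ and $W_g=c_gD_0$, where $D_0:=\operatorname{diag}(1,\dots,N)$. For $(c_f,c_g)$ outside two lines, $M$ and $b$ are nonzero multiples of $D_0$ and $(1,2,\dots,N)$, and the determinant is a nonzero multiple of a Vandermonde determinant. Hence (C1) holds almost surely.

The entries in the blocks of $M$ are independent with a common even density. The blocks are therefore almost surely invertible and irreducible. For distinct $i,j$ in one module, the products $M_{ij}M_{ji}$ and $M_{ii}M_{jj}$ are independent, identically distributed, symmetric, and atomless. So (3) has probability $1/8$. Disjoint pairs are independent, and the bound follows from Theorem 3.7. ■

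For nondecreasing activations, this probability cannot be improved to one, by item 3 of Proposition 3.3.

We now return to the approximation of hybrid systems
$$\mathcal H:\quad \dot x=f(x)\ \ (x\in C),\qquad x^+=g(x)\ \ (x\in D),$$
with $x\in\mathbb R^n$ and solutions as in (Goebel, Sanfelice, and Teel 2012). Given $\Delta>0$ and two schedules $w_f$ and $w_g$, a solution $x$ drives the network as follows. The network starts at $(x(0,0),0)$. It executes $w_f$ once for each complete period $\Delta$ in each flow interval of $x$, and $w_g$ once for each jump of $x$, in chronological order. Let $\zeta(t,j)$ be its first $n$ coordinates after the schedules due up to $(t,j)$ have been completed. The network runs on its own clock, so this emulation is not in real time.

**Corollary 3.9** *(one network for all hybrid systems) Fix a programmable HyRNN with $\nu=1$ and $N\ge2n$. Let $C$ and $D$ be compact, let $f$ be locally Lipschitz on $\mathbb R^n$, and let $g$ be continuous on $\mathbb R^n$. For each $T\ge0$, $J\in\mathbb N$, and $\varepsilon>0$, there exist $\Delta$, $w_f$, and $w_g$ such that every solution $x$ satisfies*
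$$|x(t,j)-\zeta(t,j)|\le\varepsilon\qquad\forall(t,j)\in\operatorname{dom}x\ \text{ with }t\le T,\ j\le J.$$

*Proof:* Cutting off $f$ and $g$ away from $C\cup D$ leaves the solutions unchanged. We may therefore assume that $f$ is bounded with Lipschitz constant $\lambda_f$, and that $g$ has a modulus of continuity $\omega$.

First replace the two schedules by the exact maps $e^{\Delta f}$ and $g$. If the error at the start of the $j$-th flow interval is $\epsilon_j$, then it is at most $\epsilon_j':=e^{\lambda_fT}\epsilon_j+\Delta\sup|f|$ on that interval, and $\epsilon_{j+1}\le\omega(\epsilon_j')$. Since $\epsilon_0=0$, we can fix $\Delta$ so that all these errors are at most $\varepsilon/2$.

Write the network state as $(y,y',y'')\in\mathbb R^n\times\mathbb R^n\times\mathbb R^{N-2n}$. For continuous $\chi$, the map $(y,y',y'')\mapsto(\chi(y),0,0)$ is a locally uniform limit of maps
$$(y,y',y'')\mapsto(\widetilde\chi(y)+\delta y',\,-\delta y,\,\delta y'')$$
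with $\widetilde\chi$ smooth and $\delta>0$. These are diffeomorphisms with Jacobian determinant $\delta^N$. By programmability, the limit map is also a locally uniform limit of transition maps.

Apply this to $\chi=e^{\Delta f}$ and $\chi=g$. Only compositions of at most $T/\Delta+J$ factors occur, and the initial states lie in a compact set. Sufficiently accurate $w_f$ and $w_g$ therefore add at most $\varepsilon/2$ to the error. ■

### Programming the Bouncing Ball

Take two logistic units with
$$\tau_f=1,\quad\tau_g=2,\quad W_f=W:=\begin{bmatrix}1&-2\\2&-1\end{bmatrix},\quad W_g=0,\quad\mathcal I=(0.69,0.70).$$
Then $s^*=\ln2\in\mathcal I$, $M=\frac{\ln2}{4}W$, and $b=\frac32(1,-1)$. Since $Mb$ is a nonzero multiple of $(1,1)$, (C1) holds. Since $-4<-1<0$, the units form an oscillating pair, and (C3) holds. For each small enough gain, this network approximates every orientation-preserving diffeomorphism of the plane.

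A bouncing ball with height $p$, velocity $v$, gravity $\gamma$, and restitution coefficient $a\in(0,1]$ has flow map $f(p,v)=(v,-\gamma)$. The map $e^{\Delta f}$ belongs to $\mathcal D$. On the jump set, where $p=0$, the jump map agrees with $-a\,\mathrm{id}\in\mathcal D$. The extra coordinates in the proof of Corollary 3.9 are then unnecessary. These two units emulate every such ball, for bounded initial states and over any bounded hybrid time horizon. The parameters $\gamma$ and $a$ enter only through the jump times.

Finally, take $\nu$ disconnected modules with $W_f=\operatorname{diag}(W,2W,\dots,\nu W)$. Each block satisfies (C1) and (C3), and the blocks have disjoint spectra, so the whole network satisfies both conditions. For small gain, one common sequence of jumps makes the modules approximate any $\nu$ prescribed orientation-preserving planar diffeomorphisms simultaneously.

## 4 Conclusion

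The jump times of a HyRNN can replace the training of its weights. Under explicit conditions, which large random networks meet with high probability, small variations around one period make a fixed weakly coupled network universal.

The results are qualitative. We do not estimate the threshold $\mu^*$, which depends on the weights and on $\mathcal I$, nor the length or timing precision of the schedules. Obtaining such estimates, treating nonsmooth activations, and deciding whether two fixed dwell times suffice for random weights remain open.
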